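# On the Learning Time of Arithmetic Fusion: Linear, Not Logarithmic, in the Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a server needs to find the true one among $H$ hypotheses when it repeatedly pools the Bayesian beliefs of distributed agents. Kayaalp, İnan, Koivunen, Telatar and Sayed proved asymptotic normality under arithmetic and geometric averaging, and proposed using it to approximate error probabilities. The resulting estimate of the learning time is logarithmic in $H$. We show that for arithmetic averaging the worst case is linear in $H$. Let $b$ measure the separation between the truth and the closest wrong hypothesis. We construct a model with independent agents in which the server errs in most of the first $cH/b$ rounds, although by then the normal approximation puts the error probability at $e^{-\Omega(H)}$. We also prove that $O(H/b)$ rounds suffice in every model, under any dependence among the agents. Geometric averaging needs only $O(\log H/b)$ rounds.

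## 1. Introduction and Related Work

In federated decision making, a group of agents tests a finite set of hypotheses while each keeps its data private. In every round the agents update a common prior by Bayes' rule, and a server pools their posteriors into the next prior. This is non-Bayesian social learning [2, 3] with a fusion center. The two standard pooling rules are arithmetic averaging (AA) and geometric averaging (GA).

Under GA, each wrong hypothesis competes with the truth separately. Finite-time bounds that are logarithmic in the number $H$ of hypotheses then follow by a union bound [4, 5]. Under AA, the hypotheses interact through the agents' normalizing constants. Exponential decay rates of the wrong beliefs were obtained for AA in [6, 7], and for wider families of rules in [8, 9]. The closest work to ours is [1], which proves a central limit theorem for each wrong hypothesis and suggests it as a substitute for simulating long horizons. The analyses of AA in [1, 7] start from a random time after which the truth holds nearly all the belief. We know of no earlier result that determines how this time scales with $H$. Recently, Scala et al. [10] showed that decay rates can misrank strategies, since they ignore fluctuations. The effect found here remains when the asymptotic variance is taken into account.

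In this paper we ask: can the normal approximation of [1] be improved to a finite-time guarantee for AA? We show that it can, at the price of replacing $\log H$ by $H$, and that this price is unavoidable. In our example one agent holds almost all the weight and would learn quickly on its own. The other agents are independent of it, honest and correctly specified, yet they slow the server down by a factor of order at least $H/\log H$.

**Notation.** Probabilities and expectations are taken under the true hypothesis. Random variables are boldface, except in the appendices. We write $\Phi$ for the standard normal distribution function, $[d]=\{1,\dots,d\}$, and $x_+=\max(x,0)$.

## 2. Federated Decision Making

We use the model of [1]. There are $K$ agents with positive weights $\pi_k$ summing to one, and a set $\Theta$ of $H\ge2$ hypotheses containing the truth $\theta^\circ$. In round $i$, agent $k$ observes $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. The data are i.i.d. over rounds and may be dependent across agents. The likelihoods $L_k(\cdot|\theta)$ of each agent have a common support. Starting from the uniform belief $\mu_0$, the agents compute
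$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\xi_{k,i}|\theta)\,\boldsymbol\mu_{i-1}(\theta),$$
and the server sets
$$\boldsymbol\mu_i(\theta)=\sum_k\pi_k\boldsymbol\psi_{k,i}(\theta)\quad\text{(AA)}\qquad\text{or}\qquad\boldsymbol\mu_i(\theta)\propto\prod_k\boldsymbol\psi_{k,i}(\theta)^{\pi_k}\quad\text{(GA)}.$$

The server *errs* in round $i$ if $\boldsymbol\mu_i(\theta)\ge\boldsymbol\mu_i(\theta^\circ)$ for some $\theta\ne\theta^\circ$. The *learning time* is the least $n$ such that the error probability is at most $1/2$ in every round $i\ge n$. We denote it by $T_{\rm A}$ under AA and by $T_{\rm G}$ under GA.

Define
$$\boldsymbol r_{k,i}(\theta)=\frac{L_k(\boldsymbol\xi_{k,i}|\theta)}{L_k(\boldsymbol\xi_{k,i}|\theta^\circ)},\qquad \boldsymbol A_i(\theta)=\sum_k\pi_k\boldsymbol r_{k,i}(\theta),$$
and let $\rho_{\rm A}(\theta)=-\mathbb E\log\boldsymbol A_1(\theta)$ and $\sigma_{\rm A}^2(\theta)=\operatorname{Var}\log\boldsymbol A_1(\theta)$. Corollary 1 of [1] describes $\log(\boldsymbol\mu_i(\theta^\circ)/\boldsymbol\mu_i(\theta))$ under AA as asymptotically normal, with mean $\rho_{\rm A}(\theta)i$ and variance $\sigma_{\rm A}^2(\theta)i$. Summing over the wrong hypotheses gives the normal estimate of the error probability,
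$$\widehat p_i=\sum_{\theta\ne\theta^\circ}\Phi\Big(-\frac{\rho_{\rm A}(\theta)\sqrt i}{\sigma_{\rm A}(\theta)}\Big).$$

To state bounds without moment conditions, we measure separation by
$$b(\theta)=1-\mathbb E\sqrt{\boldsymbol A_1(\theta)}=\tfrac12\,\mathbb E\big(\sqrt{\boldsymbol A_1(\theta)}-1\big)^2,\qquad b=\min_{\theta\ne\theta^\circ}b(\theta).$$
We assume $b>0$. Remark 1 below relates $b$ to $\rho_{\rm A}$ and $\sigma_{\rm A}$. The lower bound uses the following model.

**Example 1 (A leader and a crowd).** For large $H$, let $d=\lfloor(H-1)/2\rfloor$ and
$$s=d^{-4},\quad \kappa=s^{13},\quad \alpha=s^{19},\quad N=s^{-21},\quad \omega=\frac{200s^7}{d^2},\quad f=\frac34,\quad f_0=f-\frac1d.$$
The wrong hypotheses are $d$ *rivals* $j\in[d]$ and their $d$ *companions* $j'$. If $H$ is even, add a second copy of $1'$. The two copies evolve as one hypothesis with twice the prior, and we treat them as one. There are $N+1$ independent agents.

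The *leader* has weight $1-\kappa$. Under every hypothesis it observes a blank with probability $1-\alpha$, and otherwise a label $J\in[d]$. The label is uniform under $\theta^\circ$. Under both $j$ and $j'$, label $j$ has probability $2/(d+1)$ and each other label has probability $1/(d+1)$.

The *crowd* consists of $N$ identical agents of weight $\kappa/N$. For $j,l\in[d]$ put
$$a_j(\theta^\circ)=0,\qquad a_j(l)=\mathbb 1\{l=j\}-f_0/d,\qquad a_j(l')=-\mathbb 1\{l=j\}/s.$$
A crowd agent observes one of the following symbols, or a blank that takes the remaining probability.

| Symbol | Probability under $\theta^\circ$ | Likelihood ratio of $\theta\ne\theta^\circ$ |
|---|---|---|
| $(j,\pm)$ | $1/(4d)$ each | $1\pm s\,a_j(\theta)/2$ |
| $(j,*)$ | $\omega$ | $1+s^{-2}$ if $\theta=j'$, and $1/d$ otherwise |

The blank has likelihood ratio $1+O(s^5)$. Hence all likelihoods are positive, and the crowd's likelihood ratios lie in $[1/d,\,2s^{-2}]$. ∎

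## 3. Learning Times of AA and GA

We begin with the lower bound for AA.

**Theorem 1 (Slow learning under AA).** *There is an absolute constant $c>0$ such that, for all large $H$, Example 1 has the following properties.*

*(a) Every wrong hypothesis satisfies $2b\le\rho_{\rm A}(\theta)\le30b$ and $0<\sigma_{\rm A}^2(\theta)\le60b$.*

*(b) With probability at least $0.9$, the AA server errs in at least $99\%$ of the first $\lceil cH/b\rceil$ rounds, and $\boldsymbol\mu_i(\theta^\circ)\le3/H$ in all of them.*

*Proof sketch.* The full proof is in Appendix A. If the leader is alone, the total odds of the rivals against the truth form a martingale. It collapses after $O(d\log d)$ labels, because the mass concentrates on a few rivals. The crowd prevents this concentration while giving almost nothing to the truth.

The symbols $(j,\pm)$ enforce
$$\boldsymbol\mu(j)\approx\frac{f_0}{d}\sum_{l\in[d]}\boldsymbol\mu(l)+\frac{\boldsymbol\mu(j')}{s}.$$
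This places a floor under each rival. Above the floor, the companion adjusts and the rival is left alone. At the floor, the rival is pushed up at the expense of the other rivals. Such pushes deplete the companion, and the rare symbol $(j,*)$ restores it.

We show that the log of the total odds loses only $O(d^{-2})$ per label on average. The truth therefore needs order $d^2$ labels to gain ground, whereas $1/b$ rounds contain only order $d$ labels. ∎

**Corollary 1 (Failure of the normal estimate).** *In Example 1 there is a round $i$ in which AA errs with probability at least $0.88$, while $\widehat p_i\le He^{-cH/60}$.*

*Proof.* On the event in (b), the server errs in at least $98\%$ of the second half of the stated rounds. So some round $i\ge cH/(2b)$ has error probability at least $0.9\cdot0.98$. By (a) and $\Phi(-x)\le e^{-x^2/2}$, we have $\widehat p_i\le He^{-bi/30}$. ∎

The next result shows that no model is worse by more than a constant factor. It also shows that small likelihood ratios are necessary for the slowdown.

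**Theorem 2 (Finite-time guarantee for AA).** *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that the following hold in every model.*

*(a) With probability at least $1-\delta$, AA errs in no round $i\ge C_\delta H/b$.*

*(b) If all likelihood ratios $\boldsymbol r_{k,i}(\theta)$ are at least $1/B$, the same holds with $B\log H$ in place of $H$.*

*Proof sketch.* The full proof is in Appendix B. The square root of each wrong belief contracts at rate $b/2$, up to an interaction term that is linear in the likelihood of that hypothesis. We average all past interaction terms under the *current* belief. The result is controlled by Hellinger distances between the agents' predictive distributions and the true ones, at the cost of a factor $1/\boldsymbol\mu(\theta^\circ)$. The same distances make $\boldsymbol\mu(\theta^\circ)$ grow. ∎

For GA, the usual Chernoff argument applies.

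**Lemma 1 (Finite-time guarantee for GA).** *In every model, GA errs in round $i$ with probability at most $He^{-bi}$.*

*Proof.* By the inequality of arithmetic and geometric means, $\boldsymbol\mu_i(\theta)/\boldsymbol\mu_i(\theta^\circ)\le\prod_{l\le i}\boldsymbol A_l(\theta)$. The square root of this product has mean at most $(1-b)^i$. Apply Markov's inequality and sum over $\theta\neq\theta^\circ$. ∎

Taking suprema over all models with $H$ hypotheses, we conclude that
$$\sup\, b\,T_{\rm A}=\Theta(H),\qquad \sup\, b\,T_{\rm G}=O(\log H).$$
Lemma 1 also covers the leader of Example 1 acting alone, whose separation is at least $b/15$ by Appendix A.1. It would learn in $O(\log H/b)$ rounds.

**Remark 1.** Theorem 2 can be stated with the parameters of [1]. Fix $\theta\neq\theta^\circ$ and note that $\rho_{\rm A}=\mathbb E[\boldsymbol A-1-\log\boldsymbol A]$. On $\{\boldsymbol A\ge1/4\}$ the integrand is $O((\sqrt{\boldsymbol A}-1)^2)$. The complement has probability at most $8b(\theta)$, and there the integrand is at most $|\log\boldsymbol A|$. By Cauchy–Schwarz,
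$$\rho_{\rm A}\le O(b(\theta))+\sqrt{8b(\theta)(\sigma_{\rm A}^2+\rho_{\rm A}^2)}.$$
Hence, for an absolute constant $C$,
$$T_{\rm A}\le CH\max_{\theta\ne\theta^\circ}\Big(1+\frac1{\rho_{\rm A}(\theta)}+\frac{\sigma_{\rm A}^2(\theta)}{\rho_{\rm A}^2(\theta)}\Big)$$
whenever these moments are finite. By Theorem 1, the factor $H$ cannot be replaced by $o(H)$. ∎

## 4. Conclusion

The worst-case learning time of AA is of order $H/b$. This is consistent with the limit theorem of [1], which fixes the model and lets time grow. It shows that any version of that theorem that is uniform over models must allow a transient linear in $H$.

Our example uses up to $H^{84}$ agents and a polynomially small $b$, and we have not optimized these exponents. The weights can be made equal by replacing the leader with $s^{-34}-N$ agents that share its observation. We do not know whether the slowdown can occur when the agents are both independent and equally weighted.

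## References

[1] M. Kayaalp, Y. İnan, V. Koivunen, E. Telatar, and A. H. Sayed, "On the fusion strategies for federated decision making," arXiv:2303.06109, 2023.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, 2012.

[3] X. Zhao and A. H. Sayed, "Learning over social networks via diffusion adaptation," in *Proc. Asilomar Conference*, 2012.

[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[5] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[6] A. Jadbabaie, P. Molavi, and A. Tahbaz-Salehi, "Information heterogeneity and the speed of learning in social networks," working paper, 2013.

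[7] M. Kayaalp, Y. İnan, E. Telatar, and A. H. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," arXiv:2204.13741, 2022.

[8] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, vol. 86, 2018.

[9] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," arXiv:2610.13611, 2026.

[10] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[11] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philosophical Society*, vol. 48, 1952.

[12] S. Walker, "New approaches to Bayesian consistency," *Annals of Statistics*, vol. 32, 2004.

## Appendix A. Proof of Theorem 1

Throughout, $d$ is large and implied constants are absolute. A bar denotes an average over $j\in[d]$. Products and functions of vectors are taken coordinatewise.

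Both appendices use Ville's inequality: a nonnegative supermartingale started at $v$ ever reaches $x$ with probability at most $v/x$. It applies to $R_i=1/\mu_i(\theta^\circ)$, by (13) below.

### A.1. Proof of (a)

Fix a wrong $\theta$, write $A=A_1(\theta)$, and let $r$ be the leader's likelihood ratio. Then $A\ge0.9$, $A$ is not constant, and
$$\operatorname{Var}A\le\frac\alpha d+\frac{2\kappa^2s^{-2}}N\le\frac{2\alpha}d.$$
The conditional mean $A'=\mathbb E[A\mid r]=(1-\kappa)r+\kappa$ is at least $1.9$ with probability $\alpha/d$. By Jensen's inequality,
$$b(\theta)\ge1-\mathbb E\sqrt{A'}=\tfrac12\mathbb E(\sqrt{A'}-1)^2\ge\frac{\alpha}{15d}.$$
This also holds with $\kappa=0$, that is, for the leader alone. Since $b(\theta)\le\frac12\operatorname{Var}A$,
$$\frac\alpha{15d}\le b\le\frac\alpha d.\tag{1}$$
For $x\ge0.9$ we have $(\sqrt x-1)^2\le x-1-\log x\le(x-1)^2$ and $\log^2x\le2(x-1)^2$. Taking expectations at $x=A$ proves (a).

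### A.2. Proof of (b): the dynamics in continuous time

Place round $i$ at time $t=\alpha i$. Let $t_1<t_2<\cdots$ be the times at which the leader sees labels $J_1,J_2,\dots$, and let $t_0=0$. The gaps $t_n-t_{n-1}$ are i.i.d. and independent of the labels. Each gap has mean $1$ and variance less than $1$, and is at least $1$ with probability $(1-\alpha)^{1/\alpha-1}>1/3$.

Let $c_1\le1/40000$ be a positive constant, to be fixed at the end. Implied constants do not depend on it. Put
$$n^*=\lfloor c_1d^2\rfloor,\qquad t_{\max}=\min(t_{n^*},2n^*).$$
By Hoeffding's inequality and a union bound, with probability $1-e^{-\Omega(d^2)}$ the crowd's empirical distribution is within $s^{10}$ of its true law in $\ell^1$ in every round up to time $d^2$. We condition on crowd data with this property. This does not change the law of the leader's data.

Let $L$ be the true law of a crowd symbol and $r_\theta$ its likelihood ratio. For a belief $\mu$, put
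$$Z(\xi)=\sum_\theta\mu(\theta)r_\theta(\xi),\qquad W_\theta=\sum_\xi L(\xi)\frac{r_\theta(\xi)}{Z(\xi)}.$$
Note that $r_\theta/Z\le s^{-3}$. When the leader sees a blank, $\mu(\theta)$ is multiplied by $1-\kappa+\kappa(W_\theta+O(s^7))$. The log-odds $\log(\mu(\theta)/\mu(\theta^\circ))$ then change by
$$\kappa(W_\theta-W_{\theta^\circ})+O(s^{20}),$$
which is $O(s^{10})$. When the leader sees a label, they change by the leader's log-likelihood ratio plus $O(s^{10})$.

Within each round, interpolate the log-odds linearly as if the leader saw a blank. In a label round, jump to the actual value at the end. This gives a right-continuous path that equals $\mu_i$ at time $\alpha i$.

Along one linear piece, each $\mu(\theta)$ changes by a factor $1+O(s^{10})$, so each $W_\theta$ changes by $O(s^7)$. Since $\kappa/\alpha=s^{-6}$ and $\sum_\xi L(\xi)(r_\theta(\xi)-1)=0$, between jumps we have almost everywhere
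$$\frac{\mathrm d}{\mathrm dt}\log\frac{\mu(\theta)}{\mu(\theta^\circ)}=s^{-6}\sum_\xi L(\xi)\big(r_\theta(\xi)-1\big)\Big(\frac1{Z(\xi)}-1\Big)+O(s).$$
To evaluate the sum, define
$$m_j=\sum_\theta\mu(\theta)a_j(\theta),\qquad p_j=-\frac{m_j}{8ds^4(1-s^2m_j^2/4)},\qquad \nu_j=\frac{200}{d^2}\Big(\frac1{Z(j,*)}-1\Big).$$
Here $|sm_j|\le1$ and $-200/d^2\le\nu_j\le200/d$. The pair $(j,\pm)$ contributes exactly $a_j(\theta)p_j$. The symbol $(j,*)$ contributes $\nu_j/s$ if $\theta=j'$, and $O(s/d)$ otherwise. The blank contributes $O(s^4)$.

Introduce the variables
$$x_j=\frac{\mu(j)}{\mu(\theta^\circ)},\qquad y_j=\frac{\mu(j')}{s\,\mu(\theta^\circ)},\qquad R=\frac1{\mu(\theta^\circ)}.$$
Then $Rm_j=x_j-f_0\bar x-y_j$, and between jumps
$$\frac{\mathrm d}{\mathrm dt}\log x_j=p_j-f_0\bar p+O(s),\qquad s\frac{\mathrm d}{\mathrm dt}\log y_j=-p_j+\nu_j+O(s^2).\tag{2}$$
At time $t_n$, both $\log x_j$ and $\log y_j$ jump by
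$$\mathbb 1\{J_n=j\}\log2-\log(1+1/d)+O(s^{10}).\tag{3}$$

Call a time *settled* if $\max_j|m_j|\le s$. We show that nearly all times are settled. The derivative of $\log R$ is the $\mu$-average of the derivatives of the log-odds. Using $\mu(j')/Z(j,*)\le s^2$, we get
$$\frac{\mathrm d}{\mathrm dt}\log R=\sum_jm_jp_j+\sum_j\frac{\mu(j')\nu_j}s+O(s)\le-\frac{\sum_jm_j^2}{8ds^4}+O(s).$$
Now $\log R$ starts at $\log H$, stays nonnegative, and rises by at most $1$ at each jump. Therefore $\int_0^{t_{\max}}\sum_jm_j^2\,\mathrm dt=O(d^3s^4)$. The times in $[0,t_{\max}]$ with $\max_j|m_j|>s/2$ thus have measure $O(d^3s^2)\le s$. Since $m_j$ changes by $O(s^9)$ along one linear piece,
$$\text{in }[0,t_{\max}),\text{ the unsettled times have measure}\le s\text{ and include at most }s/\alpha\text{ of the times }\alpha i.\tag{4}$$

### A.3. Proof of (b): the floor

Let $n_j$ count the labels $j$ seen so far, and let $n=\sum_jn_j$. Let $I_j$ be the integral of $\nu_j$ over the settled times so far, and put
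$$h_j=n_j\log2+I_j.$$
Define
$$F(h)=\max\big\{\overline{u(h-\log u)}:\ u_j\ge f\text{ for all }j,\ \bar u=1\big\}.$$
The objective is strictly concave. Its unique maximizer is $u_j=\max(f,e^{h_j-g})$, where $g=g(h)$ is determined by
$$\overline{(e^{h-g}-f)_+}=1/4.\tag{5}$$
From now on $u$ denotes this maximizer. The function $g$ is nondecreasing in each coordinate and $1$-Lipschitz in the maximum norm.

Let $\Delta_j=(g+\log f-h_j)_+$, the amount by which $h_j$ lies below the floor, and let $D=\max_j\Delta_j$. Then
$$\log u_j=h_j-g+\Delta_j,\qquad F=g-f\bar\Delta,\qquad \frac{\partial F}{\partial h_j}=\frac{u_j}d,\tag{6}$$
the last by the envelope theorem. Our potential is
$$\Lambda=F(h)-f_0\bar I-n\log(1+1/d).$$
Initially $\Lambda=D=0$. Define
$$t_*=\min\Big(t_{\max},\ \inf\{t:\ R>200H\ \text{ or }\ \Lambda<-0.1\ \text{ or }\ D>0.1\}\Big).$$
In the next two steps we work at times $t<t_*$.

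**The potential bounds the odds from below.** Put $z_j=-s\log y_j$. Since $y_j\le R/s$, we have $z_j\ge-O(d^{-2})$. Integrating the second equation in (2), and using (3) and (4), gives $\int_0^tp_j=I_j+z_j+O(d^{-2})$. The first equation then gives
$$\log x_j=h_j+z_j-f_0(\bar I+\bar z)-n\log(1+1/d)+O(d^{-2}).\tag{7}$$
By Jensen's inequality,
$$\log\bar x\ge\overline{u\log(x/u)}=\Lambda+\overline{(u-f_0)z}+O(d^{-2})\ge\Lambda-O(d^{-2}).\tag{8}$$
In particular $\bar x\ge0.9$ and $\mu(\theta^\circ)\le1/(0.9d)\le3/H$.

**The state at settled times.** By (7), there is a number $g_0$, the same for all $j$, with
$$x_j/\bar x=\exp\big(h_j+z_j-g_0+O(d^{-2})\big).$$
At a settled time we also have $x_j=f_0\bar x+y_j+O(d^{-3})$. There are two cases.

- If $y_j\ge s$, then $|z_j|=O(d^{-2})$. So $x_j/\bar x=e^{h_j-g_0}(1+O(d^{-2}))$ and $e^{h_j-g_0}\ge f_0-O(d^{-2})$.
- If $y_j<s$, then $z_j>0$. So $x_j/\bar x=f_0+O(d^{-3})$ and $e^{h_j-g_0}\le f_0+O(d^{-2})$.

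In both cases,
$$x_j/\bar x=\max(f_0,e^{h_j-g_0})\,(1+O(d^{-2})).\tag{9}$$
Let $\Psi(v)=\overline{(e^{h-v}-f_0)_+}$. Averaging (9) gives $\Psi(g_0)=\frac14+\frac1d+O(d^{-2})$, while (5) gives $\frac14\le\Psi(g)\le\frac14+\frac1d$. Since $e^v\Psi(v)$ is nonincreasing,
$$-O(d^{-2})\le g-g_0\le4/d+O(d^{-2}).\tag{10}$$

We claim that at settled times
$$\Delta_j=0\ \Rightarrow\ \nu_j\le0,\qquad\qquad \Delta_j\ge6/d\ \Rightarrow\ \nu_j\ge40/d.\tag{11}$$
If $\Delta_j=0$, then (9) and (10) give $x_j/\bar x\ge f-O(d^{-2})$, so $y_j\ge1/(2d)$. Hence $Z(j,*)\ge y_j/(sR)\ge1$, and $\nu_j\le0$.

If $\Delta_j\ge6/d$, then (10) gives $e^{h_j-g_0}\le f_0-1/(2d)+O(d^{-2})$. This excludes the first case above, so $y_j<s$. Hence $Z(j,*)\le(2+s^2)\mu(\theta^\circ)+1/d\le4/d$, and $\nu_j\ge40/d$.

**Between jumps.** Differentiating (5) shows that, almost everywhere, $\dot g$ is a weighted average of those $\dot h_j$ for which $h_j>g+\log f$. So (11) and (6) imply the following up to time $t_*$.

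- **(B1)** $g$ does not increase, and $h_j$ does not increase while $h_j\ge g+\log f$.
- **(B2)** Each $(\Delta_j-6/d)_+$ is nonincreasing. While positive, it falls at rate at least $40/d$ at settled times.
- **(B3)** $\dot\Lambda=\overline{(u-f_0)\dot I}\ge-200/d^2$.

**At a jump.** Let $J$ be the label, and let $u,\Delta,D$ denote the values just before the jump.

- **(J1)** $g$, and hence $D$, rises by at most $4u_J/d$.
- **(J2)** $\Lambda$ changes by at least $\dfrac{u_J-1}d-\dfrac{u_J(dD+4u_J)}{d^2}$.

For (J1), at the old value of $g$ the left side of (5) rises by at most $u_J/d$. Raising $g$ by $v$ multiplies that side by at most $e^{-v}$. So $g$ rises by at most $\log(1+4u_J/d)$.

For (J2), equation (6) and (J1) show that $F$ rises by at least
$$\frac1d\int_0^{\log2}u_J\,e^{v-\Delta_J-4u_J/d}\,\mathrm dv\ge\frac{u_J}d\Big(1-D-\frac{4u_J}d\Big).$$
Now subtract $\log(1+1/d)\le1/d$.

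### A.4. Proof of (b): moment bounds

Let $\mathcal G_n$ be generated by $t_1,\dots,t_n$ and $J_1,\dots,J_{n-1}$. It determines the path before $t_n$ and the event $\{t_n\le t_*\}$. Put $U_n=u_{J_n}(t_n-)$ on this event, and $U_n=1$ otherwise. Since $J_n$ is uniform and $\bar u=1$, we have $\mathbb E[U_n\mid\mathcal G_n]=1$.

**The mass does not concentrate.** We show that $\mathbb EU_n^2=O(1)$. Before $t_*$ we have $\Lambda=O(1)$, by (8), the bound $\bar x\le R/d$, and the definition of $t_*$. By (6), both $F$ and $\bar h$ equal $g+O(1)$, because $D\le0.1$ and $\log f\le\overline{\log u}\le0$. Substitute these and $\bar I=\bar h-(n/d)\log2$ into the definition of $\Lambda$. As $n\le d^2$, we obtain an absolute constant $C_0$ with
$$\Big|g-\frac{\beta n}d\Big|\le C_0,\qquad\text{where }\ \beta=\frac{1-f_0\log2}{1-f_0}\in[1.9,\,2].$$
Consider the queueing recursion [11]
$$S_{j,0}=0,\qquad S_{j,n}=\big(S_{j,n-1}+\mathbb 1\{J_n=j\}\log2-\beta/d\big)_+.$$
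By (B1) and induction over the jumps, $h_j\le\beta n/d+C_0+S_{j,n}$ before $t_*$. Hence $u_j\le e^{2C_0+S_{j,n}}$. Moreover,
$$\mathbb Ee^{2S_{j,n}}\le\Big(1+\frac3d\Big)e^{-2\beta/d}\,\mathbb Ee^{2S_{j,n-1}}+\frac{2\beta}d\le e^{-0.8/d}\,\mathbb Ee^{2S_{j,n-1}}+\frac4d.$$
So $\mathbb Ee^{2S_{j,n}}=O(1)$. Since $J_n$ is independent of $(S_{j,n-1})_j$, it follows that $\mathbb EU_n^2=O(1)$.

**The shortfall $D$ stays small.** Define
$$Q_1=0,\qquad Q_{n+1}=\big(Q_n+4U_n-20\cdot\mathbb 1\{t_{n+1}-t_n\ge1\}\big)_+.$$
By (4), a gap of length at least $1$ before $t_*$ contains settled times of measure at least $1/2$. Thus (B2), (J1) and induction give $dD\le6$ before the first jump and, whenever $t_n\le t_*$,
$$dD(t_n-)\le6+Q_n,\qquad dD\le6+Q_n+4U_n\le26+Q_{n+1}\ \text{ on }[t_n,t_{n+1})\cap[0,t_*].\tag{12}$$
Given $\mathcal G_n$, the increment in the definition of $Q_{n+1}$ has mean at most $4-20/3$. Therefore
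$$\mathbb E[Q_{n+1}^2\mid\mathcal G_n]\le Q_n^2-5Q_n+16\,\mathbb E[U_n^2\mid\mathcal G_n]+400.$$
Summing gives $\sum_{n\le n^*}\mathbb EQ_n=O(n^*)$. Stopping when $Q_n$ first exceeds $d/25$ gives
$$\mathbb P\Big(\max_{n\le n^*+1}Q_n>d/25\Big)=O(n^*/d^2)=O(c_1).$$

### A.5. Proof of (b): conclusion

With probability $1-O(c_1)$, the following three inequalities hold:
$$\max_{n\le n^*+1}Q_n\le\frac d{25},\qquad \max_{n\le n^*}\Big|\sum_{l\le n}(U_l-1)\Big|\le\frac d{100},\qquad \sum_{n\le n^*}U_n(6+Q_n+4U_n)\le\frac{d^2}{100}.$$
The first was just shown. The second follows from Doob's $L^2$ inequality. The third follows from Markov's inequality and $\mathbb E[U_nQ_n]=\mathbb EQ_n$. Fix $c_1$ so that all three hold with probability at least $0.95$.

With probability $1-o(1)$ we also have $t_1\le d$ and $n^*/2<t_{n^*}<2n^*$. Now remove the conditioning on the crowd. By Ville's inequality, $\sup_iR_i\le100H$ with probability at least $0.99$. All these events, including the one for the crowd, hold together with probability at least $0.9$. We work on their intersection.

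On the closed interval $[0,t_*]$ we have $R\le101H$, and $D\le0.05$ by (12). By (B3), (J2) and (12), we also have $\Lambda\ge-0.02-400c_1\ge-0.03$ there. The path is right-continuous, so $t_*<t_{\max}$ is impossible. Thus $t_*=t_{n^*}>n^*/2$, and $\mu(\theta^\circ)\le3/H$ up to time $n^*/2$.

Take a settled time in $[t_n,t_{n+1})$ with $1\le n<n^*$, and let $J=J_n$. Just after the jump, (J1) and (12) give
$$h_J-g\ge\log(2f)-\frac{6+Q_n+4U_n}d\ge\log\frac32-0.05.$$
Until the next jump, $g$ does not increase and $h_J$ falls by at most $400c_1\le0.01$. By (9) and (10),
$$x_J\ge0.9\cdot1.5\,e^{-0.06}(1-o(1))>1,$$
so the server errs. By (4), it therefore errs in all but at most $(d+1)/\alpha$ of the rounds up to time $n^*/2$.

Finally let $c=c_1/100$. By (1), round $\lceil cH/b\rceil$ occurs at a time between $cHd$ and $15cHd+\alpha<n^*/2$. The fraction of these rounds without error is at most $(d+1)/(cHd)$, which tends to zero. ∎

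## Appendix B. Proof of Theorem 2

### B.1. Three supermartingales

In this subsection the prior may be any positive belief. For a function $v(k,\xi)$ write
$$\langle v\rangle=\sum_k\pi_k\int v(k,\xi)\,L_k(\mathrm d\xi|\theta^\circ).$$
Let $r_\theta(k,\xi)=L_k(\xi|\theta)/L_k(\xi|\theta^\circ)$, and put
$$Z_i=\sum_\theta\mu_i(\theta)r_\theta,\qquad \gamma_i=\big\langle(\sqrt{Z_i}-1)^2\big\rangle,\qquad \Sigma_i=\sum_{l<i}\gamma_l.$$
Then $\langle Z_i\rangle=1$, $\langle\sqrt{Z_i}\rangle=1-\gamma_i/2$, and $Z_i\ge1/R_i$. The AA update multiplies $\mu_i(\theta)$ by
$$M(\theta)=\sum_k\pi_k\frac{r_{k,i+1}(\theta)}{Z_i(k,\xi_{k,i+1})}.$$
Jensen's inequality gives $M(\theta^\circ)^{-q}\le\sum_k\pi_kZ_i(k,\xi_{k,i+1})^q$ for $q>0$. Taking $q=1$ and $q=1/2$, we find that
$$R_i\quad\text{and}\quad\sqrt{R_i}\,e^{\Sigma_i/2}\quad\text{are supermartingales.}\tag{13}$$
This is a variant of the martingale argument for consistency in [2].

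The third supermartingale uses square roots, as Walker [12] does for a single Bayesian, with a correction for the pooling. Write $M=M(\theta)$ and $A=A_{i+1}(\theta)$. We have
$$\sqrt M=\frac{1+M}2-\frac{(\sqrt M-1)^2}2\le\frac{1+M}2-\frac{(\sqrt A-1)^2}4+\frac{(\sqrt M-\sqrt A)^2}2.$$
By the triangle inequality in $\ell^2$,
$$(\sqrt M-\sqrt A)^2\le\sum_k\pi_kr_{k,i+1}(\theta)\big(Z_i(k,\xi_{k,i+1})^{-1/2}-1\big)^2.$$
Let $\varphi(z)=z^{-1}-z^{-1/2}$, and let $\mathbb E_i$ denote expectation given the first $i$ rounds. For every $\theta$, including $\theta^\circ$ with $b(\theta^\circ)=0$, the last two displays give
$$\mathbb E_i\sqrt{M(\theta)}\le1-b(\theta)/2+\langle r_\theta\,\varphi(Z_i)\rangle.$$
Since $1+x\le e^x$,
$$Y_i=\sum_\theta\sqrt{\mu_i(\theta)}\,\exp\Big(\frac{i\,b(\theta)}2-\sum_{l<i}\langle r_\theta\,\varphi(Z_l)\rangle\Big)$$
is a nonnegative supermartingale, and $Y_0\le\sqrt H$. Use $\sqrt{\mu_i(\theta)}\ge\mu_i(\theta)$, and then Jensen's inequality under $\mu_i$. This yields
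$$\frac{ib}2\big(1-\mu_i(\theta^\circ)\big)\le\log Y_i+\sum_{l<i}\langle Z_i\,\varphi(Z_l)\rangle.\tag{14}$$

To bound the last sum, suppose $Z_l\ge1/B$, where $B\ge1$. Put $v=\sqrt{Z_i}-1$ and $w=\sqrt{Z_l}-1$, so that $Z_i=v^2+2v+1$ and $\varphi(Z_l)=-w/Z_l$. Then
$$v^2\varphi(Z_l)\le Bv^2,\qquad 2v\varphi(Z_l)\le B(v^2+w^2),\qquad \varphi(Z_l)+w=\frac{w^2(1+\sqrt{Z_l})}{Z_l}\le2Bw^2.$$
Since $\langle-w\rangle=\gamma_l/2$, we obtain
$$\langle Z_i\,\varphi(Z_l)\rangle\le B(2\gamma_i+4\gamma_l).\tag{15}$$

Let $\varepsilon=\delta/4$ and $\ell=\log(\sqrt H/\varepsilon)$, and let $\tau$ be the first $i$ with $R_i\le1+\varepsilon$. An error requires $R_i-1\ge1$. By Ville's inequality for $R_i-1$, the probability of any error from round $\tau$ on is at most $\varepsilon$. It remains to bound $\tau$.

Let $m\ge8\ell/(b\varepsilon)$ be an integer. Suppose that $\tau\ge2m$, and that $Y_i\le e^\ell$ and $Z_i\ge1/B$ for all $i<2m$. For $m\le i<2m$ we have $1-\mu_i(\theta^\circ)\ge\varepsilon/2$, so (14) and (15) give
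$$\frac{b\varepsilon}8\le B\Big(2\gamma_i+\frac{4\Sigma_{2m}}m\Big).$$
Averaging over these $i$ shows that, under the stated conditions,
$$\Sigma_{2m}\ge\frac{b\varepsilon m}{48B}.\tag{16}$$

### B.2. Proof of (a)

Take $m=\lceil8\ell/(b\varepsilon)\rceil$ and $a=b\varepsilon m/384$. First consider $2m$ rounds started from any positive prior, with $R_0=R$. By Ville's inequality, the event
$$\mathcal E=\{R_i\le4R\ \text{ and }\ Y_i\le e^\ell\ \text{ for all }i<2m\}$$
has probability at least $1/2$. On $\mathcal E\cap\{\tau\ge2m\}$, inequality (16) with $B=4R$ gives $\Sigma_{2m}/2\ge a/R$.

Let $V=\sqrt{R_{2m}/R}\;\mathbb 1\{\tau\ge2m\}$. By (13),
$$\mathbb E\Big[V\Big(1+\frac aR\mathbb 1_{\mathcal E}\Big)\Big]\le1,\qquad \mathbb EV^2\le1.$$
The second bound and Cauchy–Schwarz give $\mathbb E[V\mathbb 1_{\mathcal E^c}]\le1/\sqrt2<3/4$. Hence $(1+a/R)\,\mathbb EV\le1+3a/(4R)$, that is,
$$\mathbb EV\le1-\frac a{4(a+R)}.$$

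Now start from the uniform prior. Apply this bound to successive blocks of $2m$ rounds, using the Markov property, and telescope:
$$\sum_{n\ge0}\mathbb E\Big[\mathbb 1\{\tau\ge2mn\}\,\frac{a\sqrt{R_{2mn}}}{4(a+R_{2mn})}\Big]\le\sqrt H.$$
The event $\mathcal R=\{\sup_iR_i\le H/\varepsilon\}$ has probability at least $1-\varepsilon$. On it, $(a+R_i)/(a\sqrt{R_i})\le1+\sqrt{H/\varepsilon}/a$ for all $i$. Since $\tau\le2m\sum_{n\ge0}\mathbb 1\{\tau\ge2mn\}$,
$$\mathbb E[\tau\mathbb 1_{\mathcal R}]\le8m\sqrt H\Big(1+\frac{\sqrt{H/\varepsilon}}a\Big)=8m\sqrt H+\frac{3072H}{b\,\varepsilon^{3/2}}\le C'_\delta\,\frac Hb,$$
where $C'_\delta$ depends only on $\delta$. By Markov's inequality, $\tau\le C'_\delta H/(b\varepsilon)$ with probability at least $1-2\varepsilon$. Together with the bound on errors after $\tau$, this proves (a).

### B.3. Proof of (b)

Here $Z_i\ge1/B$ always. Take $m=\lceil100B\ell/(b\varepsilon)\rceil$. By Ville's inequality for $Y_i$ and for $\sqrt{R_i}\,e^{\Sigma_i/2}$, with probability at least $1-2\varepsilon$ we have $Y_i\le e^\ell$ and $\Sigma_i\le2\ell$ for all $i$. On this event $\tau\ge2m$ would contradict (16). So $\tau<2m\le C_\delta B\log H/b$, and the bound on errors after $\tau$ completes the proof. ∎
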